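\documentclass[reqno]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\ep}{\epsilon}
\newcommand{\stm}{\setminus}

\begin{document}
\title{The optimal girth condition for the cavity method for counting matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bayati and Nair proved that the cavity method computes the matching partition function within a factor $1+\ep$ on graphs with $n$ vertices, maximum degree $\Delta$ and girth of order $\Delta e^{2\beta}\log(n/\ep)$, where $\beta$ is the inverse temperature. We determine the girth that is needed, up to an additive constant depending only on $\beta$. On every graph of girth at least $g$, whatever its degrees, belief propagation computes the logarithm of the partition function with error $O_\beta(n\theta^g/g)$, where $\theta=\theta(\beta)<1$ is the rate of decay of correlations on an infinite path. The marginals have relative error $O_\beta(\theta^g)$ for large $g$. Disjoint cycles attain both orders. For plain counting of matchings, $\theta=(3-\sqrt5)/2$.
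\end{abstract}

\section{INTRODUCTION}

\subsection{Motivation}

The cavity method replaces a partition function by a product of local terms, which are computed by passing messages along edges. The product is exact on trees. On other graphs it is expected to be accurate when there are no short cycles, and the basic quantitative question is how long the cycles have to be. We answer this question for matchings.

\subsection{The matching problem}

The cavity equations for matchings are due to Zdeborov\'a and M\'ezard \cite{ZM}. Bayati and Nair \cite{BN} showed that they converge on every graph. The main theorem of \cite{BN}, Theorem 4.4, says that the cavity formula is correct within a factor $1+\ep$ once the girth exceeds a quantity of order $\Delta e^{2\beta}\log(n/\ep)$. No graph of minimum degree at least three meets that condition.

Bayati, Gamarnik, Katz, Nair and Tetali \cite{BGKNT} improved the underlying rate of decay of correlations to $1-\Theta(e^{-\beta}/\sqrt\Delta)$. Sinclair, Srivastava, \v{S}tefankovi\v{c} and Yin \cite{SSSY} replaced $\Delta$ by the connective constant. These estimates can be used to relax the girth condition. However, they bound the effect of a worst-case boundary condition, and on the $\Delta$-regular tree the rate for that effect really does tend to $1$ as $\Delta$ grows. For locally convergent graph sequences the limiting free energy is known \cite{BLS,ACFK}. On a finite graph the error of the cavity formula can be written exactly as a signed series over generalized loops \cite{CC}.

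The closest sharp result is the recent theorem of Dong and Jain \cite{DJ} for perfect matchings. On a weighted bipartite graph with $n$ vertices and girth at least $g$, the Bethe permanent is within a factor $2^{n/g}$ of the permanent, and disjoint cycles attain this. Their theorem concerns $\beta=\infty$. We treat finite $\beta$ and all graphs, where the error turns out to be exponentially small in $g$ at a rate that does not depend on the degrees.

\subsubsection{Problem setup and notation}

Let $G=(V,E)$ be a finite simple graph with $n$ vertices and edge weights $w_e>0$. Subgraphs inherit these weights, $N_H(v)$ is the set of neighbors of $v$ in $H$, and $N(v)=N_G(v)$. Logarithms are natural. Put
\[
Z_H=\sum_{M\text{ matching of }H}\ \prod_{e\in M}w_e,\qquad
\phi_H(S)=\frac{Z_{H-S}}{Z_H},\qquad m_H(v)=\phi_H(\{v\}).
\]
Under the Gibbs distribution, $\phi_H(S)$ is the probability that every vertex of $S$ is unmatched. Let $\mu_e$ be the probability that $e$ belongs to the random matching of $G$.

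For $\lambda>0$ define
\[
\theta=\theta(\lambda)=\frac{\sqrt{1+4\lambda}-1}{\sqrt{1+4\lambda}+1},\qquad L=\frac1{1-\theta}.
\]
Both increase with $\lambda$, and
\begin{equation}\label{eq:L}
\lambda=\theta L^2,\qquad 1+\lambda\le L^2 .
\end{equation}
The model at inverse temperature $\beta\ge0$ has all weights equal to $\lambda=e^{2\beta}$. At $\beta=0$, $Z_G$ is the number of matchings.

\subsection{The cavity-claims and their range of validity}

The cavity equations have one message for each oriented edge:
\begin{equation}\label{eq:bp}
\frac1{p_{u\to v}}=1+\sum_{z\in N(u)\stm v}w_{uz}\,p_{z\to u}.
\end{equation}
They have a unique positive solution (see \cite{BN} and Section \ref{sec:stab}). The resulting predictions for $m_G(v)$ and $\mu_{uv}$ are
\begin{equation}\label{eq:xy}
y_v=\Big(1+\sum_{u\in N(v)}w_{uv}p_{u\to v}\Big)^{-1},\qquad
x_{uv}=\frac{w_{uv}p_{u\to v}p_{v\to u}}{1+w_{uv}p_{u\to v}p_{v\to u}}=w_{uv}\,y_v\,p_{u\to v}.
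\end{equation}
In particular $\sum_{e\ni v}x_e=1-y_v$. There are two forms of the cavity formula for $Z_G$:
\[
X_G=\frac{\prod_{v}Z_G/Z_{G-v}}{\prod_{e}Z_G/Z_{G-e}}=\frac{\prod_e(1-\mu_e)}{\prod_v m_G(v)},
\qquad
Y_G=\frac{\prod_e(1-x_e)}{\prod_v y_v}.
\]
Here $G-e$ is $G$ with the edge $e$ deleted and its ends kept. The first form uses the exact free energy shifts and is the one in \cite[Theorem 4.4]{BN}. The second is the output of belief propagation, also called the Bethe approximation. The normalization of \cite{BN} multiplies each of $Z_G,X_G,Y_G$ by $e^{-\beta n}$, which does not affect their ratios.

\begin{theorem}\label{th:main}
Let $\beta\ge0$, $\lambda=e^{2\beta}$ and $K=10^7L^{21}$. Let $G$ have $n$ vertices, girth at least $g\ge3$, and weights in $(0,\lambda]$. Then
\begin{equation}\label{eq:mainY}
\Big|\log\frac{Y_G}{Z_G}\Big|\le K\,\frac{n\theta^g}{g}.
\end{equation}
If $K\theta^g\le1$, then also
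\begin{equation}\label{eq:mainX}
\Big|\log\frac{X_G}{Z_G}\Big|\le Kn\theta^g,
\end{equation}
and for every vertex $v$ and edge $e$,
\begin{equation}\label{eq:mainM}
\Big|\log\frac{y_v}{m_G(v)}\Big|\le K\theta^g,\qquad \Big|\log\frac{x_e}{\mu_e}\Big|\le K\theta^g .
\end{equation}
\end{theorem}

The dependence on $n$ and $g$ is best possible.

\begin{theorem}\label{th:lower}
Let $3\le g\le n$. Let $G$ consist of $\lfloor n/g\rfloor$ disjoint $g$-cycles and isolated vertices, $n$ vertices in all, with every weight equal to $\lambda$. Then, for any vertex $v$ on a cycle,
\[
\Big|\log\frac{Y_G}{Z_G}\Big|\ge\frac{n\theta^g}{4g},\qquad
\Big|\log\frac{X_G}{Z_G}\Big|\ge\frac{n\theta^g}{6},\qquad
\Big|\log\frac{y_v}{m_G(v)}\Big|\ge2\theta^g .
\]
\end{theorem}

Fix $\beta\ge0$. Let $g_X(n,\ep)$ be the least $g\ge3$ such that $|\log(X_G/Z_G)|\le\ep$ for all graphs with $n$ vertices and girth at least $g$, at inverse temperature $\beta$. Define $g_Y(n,\ep)$ in the same way.

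\begin{corollary}\label{co:thr}
Uniformly for $n\ge3$ and $n\theta^n\le\ep\le1$,
\[
g_X(n,\ep)=\frac{\log(n/\ep)}{\log(1/\theta)}+O_\beta(1),\qquad
g_Y(n,\ep)=\frac{\log(n/\ep)-\log\log(n/\ep)}{\log(1/\theta)}+O_\beta(1).
\]
The same formulas hold if the graphs are restricted to maximum degree at most $\Delta$, for any $\Delta\ge2$.
\end{corollary}

Since $1/\log(1/\theta)\le L\le2e^\beta$, Theorem \ref{th:main} shows that girth $O\big(e^\beta(1+\beta+\log(n/\ep))\big)$ always suffices. At $\beta=0$ and for $\ep\le1$, girth $1.04\log(n/\ep)+28$ suffices. For fixed $\ep$ this covers the large cubic graphs of Erd\H{o}s and Sachs \cite{ES}, whose girth is at least $(1-o(1))\log_2 n$.

\begin{remark}
The true cavity probabilities fail to satisfy \eqref{eq:bp} by a sum over cycles. We cut each cycle into an initial path and two closing arcs, each of length nearly $g/2$. The initial paths have bounded total weight. Given the initial path, either arc determines the other, so the arcs contribute a sum of \emph{squared} path weights. Such sums decay at the rate of the infinite path in every graph. Section \ref{sec:paths} gives the path estimates, and Section \ref{sec:stab} shows that \eqref{eq:bp} is stable under errors of the resulting form. Section \ref{sec:girth} proves Theorem \ref{th:main}, and Section \ref{sec:opt} proves optimality.
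\end{remark}

\section{Sums over paths}\label{sec:paths}

In this section $\lambda\ge3/4$, so that $\theta\ge1/3$, and all weights lie in $(0,\lambda]$. Splitting the matchings according to the edge at $v$ gives
\begin{equation}\label{eq:rec}
Z_H=Z_{H-v}+\sum_{z\in N_H(v)}w_{vz}Z_{H-v-z},\qquad
\frac1{m_H(v)}=1+\sum_{z\in N_H(v)}w_{vz}\,m_{H-v}(z).
\end{equation}
Paths are oriented and self-avoiding, and a single vertex is a path. For a path $\gamma$ in $H$, let $|\gamma|$ be its number of edges and $w(\gamma)$ the product of their weights. Put
\[
W_H(\gamma)=w(\gamma)\,\phi_H(\gamma)^2 .
\]
If $\gamma$ consists of a path $\alpha$, an edge $e$ and a path $\gamma'$, in that order, then
\begin{equation}\label{eq:chain}
W_H(\gamma)=W_H(\alpha)\,w_e\,W_{H-\alpha}(\gamma').
\end{equation}
We often use the following fact: two different paths with the same ends have total length at least the girth.

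The first lemma contains the classical path identities of Heilmann and Lieb \cite{HL}; see also \cite{Godsil}.

\begin{lemma}\label{le:id}
For distinct vertices $v,z$ of $H$,
\begin{gather}
\sum_{\gamma\text{ from }v}W_H(\gamma)=m_H(v),\label{eq:mass}\\
m_H(v)\big(m_{H-v}(z)-m_H(z)\big)=\sum_{\gamma:\,v\to z}(-1)^{|\gamma|-1}W_H(\gamma).\label{eq:cov}
\end{gather}
\end{lemma}

\begin{proof}
By \eqref{eq:chain} and induction on the number of vertices, the sum in \eqref{eq:mass} equals
\[
m_H(v)^2\Big(1+\sum_{z'\in N_H(v)}w_{vz'}m_{H-v}(z')\Big)=m_H(v).
\]
The left side of \eqref{eq:cov} is $\Gamma_H(v,z)/Z_H^2$, where $\Gamma_H(v,z)=Z_HZ_{H-v-z}-Z_{H-v}Z_{H-z}$. Expanding $Z_H$ and $Z_{H-z}$ at $v$ gives
\[
\Gamma_H(v,z)=w_{vz}Z_{H-v-z}^2-\sum_{z'\in N_H(v)\stm z}w_{vz'}\Gamma_{H-v}(z',z),
\]
with $w_{vz}=0$ if $vz$ is not an edge. By induction, $\Gamma_H(v,z)=\sum_{\gamma:v\to z}(-1)^{|\gamma|-1}w(\gamma)Z_{H-\gamma}^2$.
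\end{proof}

Let $u,v$ be distinct vertices of a graph $F$, and let $H=F-u$. Define
\[
T_F(u,v)=\sum_{z\in N_F(u)\stm v}w_{uz}\sum_{\gamma:\,v\to z\text{ in }H}W_H(\gamma).
\]
By \eqref{eq:rec} applied to $F-v$, and by \eqref{eq:cov},
\begin{equation}\label{eq:defect}
\Big|\frac1{m_{F-v}(u)}-1-\sum_{z\in N_F(u)\stm v}w_{uz}\,m_H(z)\Big|\le\frac{T_F(u,v)}{m_H(v)}.
\end{equation}

The next lemma is a variant of the $\ell^q$ contraction estimate of \cite{SSSY}, where the value $3/4$ also appears. It needs no assumption on girth or degrees.

\begin{lemma}\label{le:l2}
Let $S_k(H,v)$ be the sum of $W_H(\gamma)^2$ over the paths from $v$ with $k\ge0$ edges. Then
\[
S_k(H,v)\le\theta^{2k}\qquad\text{and}\qquad S_k(H,v)\le20\,\theta^{2k}m_H(v)^2 .
\]
In particular, $W_H(\gamma)\le\theta^{|\gamma|}$ for every path $\gamma$.
\end{lemma}

\begin{proof}
Put $\kappa=4\theta/(1+\theta)\in[1,2)$ and $m=m_H(v)$. We show by induction that $S_k(H,v)\le\theta^{2k}m^\kappa$. For $k=0$ we have $S_0=m^4$, which satisfies this and both stated bounds. For $k\ge1$, use \eqref{eq:chain}, then $w_{vz}^2\le\lambda^{2-\kappa}w_{vz}^\kappa$ and $\kappa\ge1$, and then \eqref{eq:rec}:
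\begin{align}
S_k(H,v)&=m^4\sum_{z\in N_H(v)}w_{vz}^2S_{k-1}(H-v,z)
\le\theta^{2k-2}\lambda^{2-\kappa}m^4\Big(\sum_{z\in N_H(v)}w_{vz}m_{H-v}(z)\Big)^{\kappa}\notag\\
&=\theta^{2k-2}\lambda^{2-\kappa}m^{4-\kappa}(1-m)^\kappa.\label{eq:step}
\end{align}
On $[0,1]$ the function $\lambda^{2-\kappa}m^{4-2\kappa}(1-m)^\kappa$ is largest at $m=(4-2\kappa)/(4-\kappa)=1-\theta$. By \eqref{eq:L} its value there is $\theta^{2-\kappa}\theta^\kappa=\theta^2$. This completes the induction and gives the first bound.

Next, $0<2-\kappa=2/\sqrt{1+4\lambda}\le\lambda^{-1/2}$, so $\lambda^{2-\kappa}\le e^{2/e}<2.1$. Since $m^{4-\kappa}\le m^2$ and $\theta^{-2}\le9$, the second bound follows from \eqref{eq:step}.
\end{proof}

We now derive a preliminary decay estimate, which reaches only half of the girth.

\begin{lemma}\label{le:weak}
Let $F$ have girth at least $g$, and let $d$ be an integer with $2\le d<g/2$. If $u,v$ are at distance at least $d$ in $F$, then
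\[
m_{F-v}(u)\le(1+L^4\theta^d)\,m_F(u).
\]
\end{lemma}

\begin{proof}
Let $H=F-u$. Each path $\gamma$ counted in $T_F(u,v)$ has at least $d$ vertices. Let $\gamma'$ be formed by its last $d-1$ vertices, and let $\alpha$ be the remaining initial path. The last vertex of $\alpha$, followed by $\gamma'$ and $u$, is a path with $d$ edges. Since $2d<g$, the path $\alpha$ determines $\gamma$.

By \eqref{eq:chain} and Lemma \ref{le:l2}, $\gamma$ contributes at most $\lambda^2\theta^{d-2}W_H(\alpha)=L^4\theta^dW_H(\alpha)$. So \eqref{eq:mass} gives $T_F(u,v)\le L^4\theta^dm_H(v)$. As $u,v$ are not adjacent, \eqref{eq:defect} becomes
\[
\Big|\frac1{m_{F-v}(u)}-\frac1{m_F(u)}\Big|\le L^4\theta^d .
\]
Multiplying by $m_{F-v}(u)\le1$ proves the lemma.
\end{proof}

This is enough to separate the two halves of a path that is slightly shorter than the girth.

\begin{lemma}\label{le:split}
Let $F$ have girth at least $g$. Suppose that $r\ge1$ and that $h=g-2r$ satisfies
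\begin{equation}\label{eq:h}
\theta^h\le L^{-12}/64 .
\end{equation}
Then $h\ge4$. Moreover, if $A=(a_0,\dots,a_{r-1})$ and $B=(b_0,\dots,b_{r-1})$ are disjoint paths in $F$ and $e=a_{r-1}b_{r-1}$ is an edge, then
\[
\phi_F(A\cup B)^2\le3L^4\,\phi_F(A)^2\phi_F(B)^2 .
\]
\end{lemma}

\begin{proof}
The bound $h\ge4$ follows from $\theta\ge1/3$. Write
\[
\rho_F=\frac{\phi_F(A\cup B)}{\phi_F(A)\phi_F(B)}=\frac{Z_FZ_{F-A-B}}{Z_{F-A}Z_{F-B}},
\]
and let $F'=F-e$. Deleting $e$ changes only the factor $Z_F$, and $Z_F\le(1+\lambda)Z_{F'}$. Hence $\rho_F\le L^2\rho_{F'}$.

Let $F_{ij}=F'-\{a_0,\dots,a_{i-1}\}-\{b_0,\dots,b_{j-1}\}$. Telescoping in both indices,
\[
\rho_{F'}=\prod_{i,j=0}^{r-1}\frac{Z_{F_{ij}}Z_{F_{i+1,j+1}}}{Z_{F_{i+1,j}}Z_{F_{i,j+1}}}
=\prod_{i,j=0}^{r-1}\frac{m_{F_{ij}-b_j}(a_i)}{m_{F_{ij}}(a_i)} .
\]
In $F$ there is a path from $a_i$ to $b_j$ through $e$ with $2r-1-i-j$ edges. Their distance in $F_{ij}$ is therefore at least $h+1+i+j$. The integer $d=\lceil(h+i+j)/2\rceil$ satisfies $4\le2d\le h+1+i+j\le g-1$, so Lemma \ref{le:weak} applies. Using $1-\sqrt\theta\ge1/(2L)$,
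\[
\log\rho_{F'}\le L^4\sum_{i,j\ge0}\theta^{(h+i+j)/2}\le4L^6\theta^{h/2}\le\frac12 .
\]
Thus $\rho_F^2\le L^4\exp(1)\le3L^4$.
\end{proof}

\section{Stability of the iterative equations}\label{sec:stab}

In this section $G$ and its positive weights are arbitrary. Brouwer's theorem on $[0,1]^{2|E|}$ gives a positive solution $p$ of \eqref{eq:bp}. Every positive solution has entries in $(0,1]$, so the case $\eta=0$ of the next lemma shows that $p$ is unique.

\begin{lemma}\label{le:stab}
Let $0\le\eta\le1/6$. Suppose that numbers $q_{u\to v}\in(0,1]$ satisfy, on every oriented edge,
\begin{equation}\label{eq:approx}
\Big|\frac1{q_{u\to v}}-1-\sum_{z\in N(u)\stm v}w_{uz}q_{z\to u}\Big|
\le\eta\Big(1+\sum_{z\in N(u)\stm v}w_{uz}q_{z\to u}^2\Big).
\end{equation}
Then $|\log(q_{u\to v}/p_{u\to v})|\le6\eta$ on every oriented edge.
\end{lemma}

\begin{proof}
On each oriented edge define $q^\pm$ by $1/q^\pm=1/q\mp2\eta$. Since $2\eta q\le1/3$, we have $q^+\ge q+\eta q^2$ and $0<q^-\le q-\eta q^2$. So \eqref{eq:approx} gives
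\begin{equation}\label{eq:env}
\frac1{q^-_{u\to v}}\le1+3\eta+\sum_{z\in N(u)\stm v}w_{uz}q^+_{z\to u},\qquad
\frac1{q^+_{u\to v}}\ge1-3\eta+\sum_{z\in N(u)\stm v}w_{uz}q^-_{z\to u}.
\end{equation}
Let $R$ be the largest of all the ratios $q^+/p$ and $p/q^-$, so that $p/R\le q^-\le q\le q^+\le Rp$ everywhere. Take an oriented edge $u\to v$ at which $R$ is attained, and put
\[
s=\sum_{z\in N(u)\stm v}w_{uz}p_{z\to u}=1/p_{u\to v}-1 .
\]
If $R=p_{u\to v}/q^-_{u\to v}$, the first inequality in \eqref{eq:env} gives $R(1+s)\le1+3\eta+Rs$. If $R=q^+_{u\to v}/p_{u\to v}$, the second gives $(1+s)/R\ge1-3\eta+s/R$. In both cases $R\le1/(1-3\eta)\le e^{6\eta}$.
\end{proof}

To pass from marginals to partition functions we use the standard stationarity of the Bethe free energy \cite{YFW}.

\begin{lemma}\label{le:int}
Let $m^\tau(v)$ and $y^\tau_v$ be the values of $m_G(v)$ and $y_v$ for the weights $\tau w$. Then
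\[
\log\frac{Y_G}{Z_G}=\frac12\int_0^1\sum_{v\in V}\big(m^\tau(v)-y^\tau_v\big)\frac{d\tau}\tau .
\]
\end{lemma}

\begin{proof}
Write \eqref{eq:bp} as a fixed point equation in the variables $\log p$. At the solution, row $u\to v$ of the Jacobian has absolute sum $1-p_{u\to v}<1$. By the implicit function theorem and uniqueness, $p$ is a smooth function of $\tau>0$.

For the weights $\tau w$, $\log Y_G$ is the value at this solution of
\[
\Phi(p,\tau)=\sum_v\log\Big(1+\tau\sum_{u\in N(v)}w_{uv}p_{u\to v}\Big)-\sum_{uv\in E}\log\big(1+\tau w_{uv}p_{u\to v}p_{v\to u}\big).
\]
The two expressions for $x_{uv}$ in \eqref{eq:xy} show that $\partial\Phi/\partial p_{u\to v}=0$ there. Hence
\[
\tau\frac{d}{d\tau}\log Y_G=2\sum_ex_e-\sum_ex_e=\frac12\sum_v(1-y^\tau_v).
\]
Also $\tau\frac{d}{d\tau}\log Z_G=\sum_e\mu_e=\frac12\sum_v(1-m^\tau(v))$. Both $Y_G$ and $Z_G$ tend to $1$ as $\tau\to0$, so integration finishes the proof.
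\end{proof}

\section{Validity of the cavity-claims for graphs with large girth}\label{sec:girth}

The main step is to show that the true cavity probabilities nearly solve \eqref{eq:bp}. Put $c_0=4\cdot10^5$.

\begin{lemma}\label{le:key}
Let $\lambda\ge3/4$ and $0<t\le\lambda$. Let $G$ have girth at least $g$ and weights in $(0,t]$. Then the numbers $q_{u\to v}=m_{G-v}(u)$ satisfy \eqref{eq:approx} with
\[
\eta=c_0\,t\,L^{18}\theta^g .
\]
\end{lemma}

We first deduce the theorem from this lemma.

\begin{proof}[Proof of Theorem \ref{th:main}]
\emph{Marginals.} By \eqref{eq:rec} and the definition of $\mu_{uv}$,
\[
m_G(v)=\Big(1+\sum_{u\in N(v)}w_{uv}q_{u\to v}\Big)^{-1},\qquad \mu_{uv}=w_{uv}\,m_G(v)\,q_{u\to v}.
\]
Compare these with \eqref{eq:xy}. If \eqref{eq:approx} holds with $\eta\le1/6$, Lemma \ref{le:stab} gives
\begin{equation}\label{eq:marg}
\Big|\log\frac{y_v}{m_G(v)}\Big|\le6\eta,\qquad\Big|\log\frac{x_e}{\mu_e}\Big|\le12\eta .
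\end{equation}
In particular $|y_v-m_G(v)|\le6\eta$, and this last bound is trivially true when $\eta>1/6$.

Lemma \ref{le:key} with $t=\lambda$ allows the choice
\begin{equation}\label{eq:eta}
\eta=c_0L^{20}\theta^g\le K\theta^g/25 .
\end{equation}
When $K\theta^g\le1$, \eqref{eq:marg} therefore gives \eqref{eq:mainM}.

\smallskip
\emph{The formula $Y_G$.} The weights $\tau w$ are at most $t=\tau\lambda$. Apply Lemma \ref{le:key} to them with $\max(t,3/4)$ in the role of $\lambda$, and write $\vartheta(t)=\theta(\max(t,3/4))$. Since $L$ increases with $\lambda$,
\[
|m^\tau(v)-y_v^\tau|\le6c_0\,t\,L^{18}\vartheta(t)^g .
\]
By Lemma \ref{le:int} and the substitution $t=s/(1-s)^2$ for $t\ge3/4$,
\[
\Big|\log\frac{Y_G}{Z_G}\Big|\le3c_0nL^{18}\int_0^\lambda\vartheta(t)^g\,dt
=3c_0nL^{18}\Big(\frac34\,3^{-g}+\int_{1/3}^\theta s^g\frac{1+s}{(1-s)^3}\,ds\Big).
\]
The last integral is at most $2L^3\theta^g/g$. As $\lambda\ge1$, we have $3\theta>1.14$ and $L^3>4$. Since $g\cdot1.14^{-g}<3$, it follows that $3^{-g}\le L^3\theta^g/g$. Thus
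\begin{equation}\label{eq:Y}
\Big|\log\frac{Y_G}{Z_G}\Big|\le9c_0L^{21}\frac{n\theta^g}g,
\end{equation}
which implies \eqref{eq:mainY}.

\smallskip
\emph{The formula $X_G$.} Assume $K\theta^g\le1$ and take $\eta$ from \eqref{eq:eta}. For $e=uv$,
\[
\frac{\mu_e}{1-\mu_e}=\frac{w_{uv}q_{u\to v}}{1+\sum_{z\in N(v)\stm u}w_{vz}q_{z\to v}},
\]
and $x_e/(1-x_e)$ is the same expression with $p$ in place of $q$. By Lemma \ref{le:stab}, the logarithms of these two odds differ by at most $12\eta$. Between those two logarithms, the derivative of $s\mapsto\log(1+\exp s)$ is at most $\max(\mu_e,x_e)$. Hence
\[
\Big|\log\frac{1-\mu_e}{1-x_e}\Big|\le12\eta\,(\mu_e+x_e).
\]
Both $\sum_e\mu_e$ and $\sum_ex_e$ are at most $n/2$. Together with \eqref{eq:marg}, this gives $|\log(X_G/Y_G)|\le18\eta n$. Adding \eqref{eq:Y} and using $g\ge3$,
\[
\Big|\log\frac{X_G}{Z_G}\Big|\le21c_0L^{21}n\theta^g\le Kn\theta^g .\qedhere
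\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:key}]
Fix an edge $uv$, and put $H=G-u$ and $T=T_G(u,v)$. Note that $q_{z\to u}=m_H(z)$. By \eqref{eq:defect} it suffices to prove
\begin{equation}\label{eq:goal}
T\le\eta\,m_H(v)(1+Q),\qquad\text{where}\quad Q=\sum_{z\in N(u)\stm v}w_{uz}m_H(z)^2 .
\end{equation}
By \eqref{eq:mass}, we always have $T\le t\,m_H(v)$. If $\theta^{g-2}>L^{-12}/64$, then $\eta\ge c_0t/576\ge t$, and \eqref{eq:goal} follows. Otherwise let $r\ge1$ be the largest integer for which $h=g-2r$ satisfies \eqref{eq:h}. Maximality and $\theta^{-4}\le81$ give
\begin{equation}\label{eq:r}
\theta^{2r-2}\le5184\,L^{12}\theta^g .
\end{equation}

\smallskip
\emph{Cutting the cycles.} A path $\gamma$ counted in $T$ closes to a cycle through $u$. So it has at least $g-1>2r$ vertices, and we can write
\[
\gamma=(\alpha,\ a_0,\dots,a_{r-1},\ b_{r-1},\dots,b_0).
\]
Here $\alpha$ is a nonempty path from $v$, whose last vertex we call $o$, and $b_0\in N(u)$. Let $A=(a_0,\dots,a_{r-1})$ and $B=(b_0,\dots,b_{r-1})$. Apply \eqref{eq:chain}, then Lemma \ref{le:split} in $H-\alpha$, and bound the weight of the edge $a_{r-1}b_{r-1}$ by $t$. This gives
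\begin{align}
w_{ub_0}W_H(\gamma)&\le3tL^4\,W_H(\alpha)\cdot w_{oa_0}W_{H-\alpha}(A)\cdot w_{ub_0}W_{H-\alpha}(B)\notag\\
&\le\tfrac32tL^4\,W_H(\alpha)\Big(w_{oa_0}^2W_{H-\alpha}(A)^2+w_{ub_0}^2W_{H-\alpha}(B)^2\Big).\label{eq:amgm}
\end{align}

\smallskip
\emph{Summing over the arcs.} Fix $\alpha$. The paths
\[
(a_{r-1},b_{r-1},\dots,b_0,u)\qquad\text{and}\qquad(o,a_0,\dots,a_{r-1},b_{r-1})
\]
have $r+1$ edges each, and $2(r+1)<g$ because $h\ge4$. Each is therefore determined by its ends. The first shows that $A$ determines $B$, and the second that $B$ determines $A$. So when \eqref{eq:amgm} is summed over the paths $\gamma$ with this $\alpha$, each $A$ and each $B$ occurs at most once. Lemma \ref{le:l2} in $H-\alpha$, with $k=r-1$, now yields
\begin{equation}\label{eq:TUV}
T\le30\,t\lambda L^4\theta^{2r-2}\sum_{\alpha\text{ from }v}W_H(\alpha)\,(U_\alpha+V_\alpha),
\end{equation}
where
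\[
U_\alpha=\sum_{z\in N_H(o)\stm\alpha}w_{oz}\,m_{H-\alpha}(z)^2,\qquad
V_\alpha=\sum_{z\in N(u)\stm\alpha}w_{uz}\,m_{H-\alpha}(z)^2 .
\]

\smallskip
\emph{Summing over the initial path.} By \eqref{eq:chain}, $W_H(\alpha)U_\alpha$ is the total $W_H$-weight of the extensions of $\alpha$ by one vertex. So \eqref{eq:mass} gives
\begin{equation}\label{eq:U}
\sum_\alpha W_H(\alpha)U_\alpha\le m_H(v).
\end{equation}
For $z\notin\alpha$ we may delete $\alpha$ and $z$ in either order:
\[
W_H(\alpha)\,m_{H-\alpha}(z)^2=w(\alpha)\,\phi_H(\alpha\cup\{z\})^2=m_H(z)^2\,W_{H-z}(\alpha).
\]
Using \eqref{eq:mass} in $H-z$, we obtain
\[
\sum_\alpha W_H(\alpha)V_\alpha=\sum_{z\in N(u)\stm v}w_{uz}\,m_H(z)^2\,m_{H-z}(v).
\]
In this sum $v$ and $z$ are both neighbors of $u$, so their distance in $H$ is at least $g-2\ge h$. Lemma \ref{le:weak} with $d=\lceil h/2\rceil$ and \eqref{eq:h} give $m_{H-z}(v)\le2m_H(v)$. Hence
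\begin{equation}\label{eq:V}
\sum_\alpha W_H(\alpha)V_\alpha\le2Q\,m_H(v).
\end{equation}
Insert \eqref{eq:U}, \eqref{eq:V}, \eqref{eq:r} and $\lambda\le L^2$ into \eqref{eq:TUV}. The result is
\[
T\le60\cdot5184\,tL^{18}\theta^g\,m_H(v)(1+Q).
\]
Since $60\cdot5184<c_0$, this proves \eqref{eq:goal}.
\end{proof}

\section{Optimality of the girth condition}\label{sec:opt}

\begin{proof}[Proof of Theorem \ref{th:lower}]
The recursion \eqref{eq:rec} for paths has characteristic roots $L$ and $-\theta L$. So the path $P_k$ on $k$ vertices has
\[
Z_{P_k}=L^k\,\frac{1-(-\theta)^{k+1}}{1+\theta}.
\]
Let $C$ be a $g$-cycle and put $\sigma=(-\theta)^g$. Then
\[
Z_C=Z_{P_g}+\lambda Z_{P_{g-2}}=L^g(1+\sigma),\qquad
X_C=\Big(\frac{Z_{P_g}}{Z_{P_{g-1}}}\Big)^g=L^g\Big(\frac{1+\theta\sigma}{1-\sigma}\Big)^g .
\]
The solution of \eqref{eq:bp} on $C$ is $p\equiv1/L$. It gives $1/y_v=(1+\theta)L$ and $1/(1-x_e)=1+\theta$, so
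\[
Y_C=L^g,\qquad \frac{y_v}{m_C(v)}=\frac{1+\sigma}{1-\sigma}.
\]
Write $\xi=\theta^g$. It follows that $|\log(y_v/m_C(v))|\ge2\xi$ and $|\log(Y_C/Z_C)|\ge\log(1+\xi)\ge\xi/2$.

If $g$ is even, then $X_C/Z_C\ge(1-\xi)^{-g}(1+\xi)^{-1}\ge(1+\xi)^{g-1}$. If $g$ is odd, then $(1-\theta\xi)^g\le1-\xi^2$, and so
\[
\frac{Z_C}{X_C}=\frac{(1-\xi)(1+\xi)^g}{(1-\theta\xi)^g}\ge(1+\xi)^{g-1}.
\]
In both cases $|\log(X_C/Z_C)|\ge(g-1)\xi/2\ge g\xi/3$.

Finally, $X,Y,Z$ are multiplicative over components and equal $1$ on an isolated vertex, and $\lfloor n/g\rfloor\ge n/(2g)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:thr}]
Put $\nu=n/\ep\ge3$ and $\ell=\log(1/\theta)$. By assumption, $(\log\nu)/\ell\le n$.

If $g\ge\log(K\nu)/\ell$, then $K\theta^g\le\ep/n\le1$, and \eqref{eq:mainX} bounds the error of $X_G$ by $\ep$. If $3\le g<\log(\nu/6)/\ell$, the graph of Theorem \ref{th:lower} has error greater than $\ep$. This gives the formula for $g_X$.

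Let $g_0=(\log\nu-\log\log\nu)/\ell$. Then $(\log\nu)/(2\ell)\le g_0\le(\log\nu)/\ell$, and so
\[
\frac{n\theta^{g_0}}{g_0}=\frac{\ep\log\nu}{g_0}\in[\ep\ell,\,2\ep\ell].
\]
Choose $c=c(\beta)>0$ with $2K\ell\theta^c\le1$ and $\ell\theta^{-c}>4$. For $g\ge g_0+c$, \eqref{eq:mainY} bounds the error of $Y_G$ by $\ep$. For $3\le g\le g_0-c$, Theorem \ref{th:lower} gives an error greater than $\ep$. This gives the formula for $g_Y$.

The graphs used for the lower bounds have maximum degree two, which proves the last assertion.
\end{proof}

\section{CONCLUSIONS AND FUTURE WORK}

For each $\beta\ge0$ we have found the worst-case error of both cavity formulas on graphs of large girth up to a constant factor, and the required girth up to an additive constant. In this sense no graph is worse than a union of cycles, however large its degrees.

We have not optimized $K$. It grows like $e^{21\beta}$, so Theorem \ref{th:main} does not recover the bound of \cite{DJ} as $\beta\to\infty$. It is natural to ask whether disjoint cycles are exactly extremal for $|\log(Y_G/Z_G)|/n$ once $g$ is large. This fails for small $g$: at $\beta=0$ the graph $K_{3,3}$ has $Z=34$ and $Y=4096/125$, which is a larger error per vertex than that of the $4$-cycle. For weights below $1$, the bounds of Theorem \ref{th:main} still hold with $\lambda=1$, but we do not know the optimal rate when the weights are small.

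\begin{thebibliography}{99}

\bibitem{ACFK} M. Ab\'ert, P. Csikv\'ari, P. Frenkel and G. Kun, \emph{Matchings in Benjamini--Schramm convergent graph sequences}, arXiv:1405.3271.

\bibitem{BGKNT} M. Bayati, D. Gamarnik, D. Katz, C. Nair and P. Tetali, \emph{Simple deterministic approximation algorithms for counting matchings}, Proc. 39th ACM STOC, 2007.

\bibitem{BN} M. Bayati and C. Nair, \emph{A rigorous proof of the cavity method for counting matchings}, arXiv:cond-mat/0607290.

\bibitem{BLS} C. Bordenave, M. Lelarge and J. Salez, \emph{Matchings on infinite graphs}, arXiv:1102.0712.

\bibitem{CC} M. Chertkov and V. Chernyak, \emph{Loop series for discrete statistical models on graphs}, J. Stat. Mech. (2006), P06009.

\bibitem{DJ} D. Dong and V. Jain, \emph{Optimal girth-dependent bounds for the Bethe approximation of the permanent}, arXiv:2609.02017.

\bibitem{ES} P. Erd\H{o}s and H. Sachs, \emph{Regul\"are Graphen gegebener Taillenweite mit minimaler Knotenzahl}, Wiss. Z. Univ. Halle-Wittenberg, Math.-Natur. Reihe 12 (1963).

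\bibitem{Godsil} C. D. Godsil, \emph{Algebraic Combinatorics}, Chapman and Hall, 1993.

\bibitem{HL} O. J. Heilmann and E. H. Lieb, \emph{Theory of monomer-dimer systems}, Comm. Math. Phys. 25 (1972), 190--232.

\bibitem{SSSY} A. Sinclair, P. Srivastava, D. \v{S}tefankovi\v{c} and Y. Yin, \emph{Spatial mixing and the connective constant: optimal bounds}, arXiv:1410.2595.

\bibitem{YFW} J. Yedidia, W. Freeman and Y. Weiss, \emph{Constructing free-energy approximations and generalized belief propagation algorithms}, IEEE Trans. Inform. Theory 51 (2005), 2282--2312.

\bibitem{ZM} L. Zdeborov\'a and M. M\'ezard, \emph{The number of matchings in random graphs}, J. Stat. Mech. (2006), P05003.

\end{thebibliography}

\end{document}
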